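# The Cost of Pure Differential Privacy in Lipschitz Kernel Learning via Hereditary Nyström Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Nyström methods for private kernel learning rest on the premise that data with a nearly low-rank Gram matrix should be cheap to protect. We determine how cheap, up to logarithmic factors. Consider empirical risk minimization over the unit ball of a bounded kernel, with a Lipschitz loss, $n$ records, and $1/n\le\epsilon\le1/4$. Let $N_\epsilon(\mathbf K)$ be $1/\epsilon$ plus the largest trace error, over subsets $S$ of the records, of the best rank-$\lfloor\epsilon|S|\rfloor$ approximation of $\mathbf K_S$. We give one $\epsilon$-differentially private (DP) learner with excess risk $\widetilde O(\sqrt{N_\epsilon(\mathbf K)/\epsilon}/n)$ on every dataset. It needs neither convexity nor public data. For the absolute loss, this bound is locally optimal at every $\mathbf K$. No $\epsilon$-DP learner, even one designed for $\mathbf K$, does better over all datasets whose Gram matrix arises from $\mathbf K$, up to rounding, by dropping records and appending one bounded feature. We deduce the rate $\widetilde O((n\epsilon)^{-1/2})$ for non-convex Lipschitz losses, and the minimax rate of every bounded kernel for the absolute loss. We also show that public inputs can improve the risk by a factor of about $\epsilon^{-1/2}$ and, apart from an additive $\widetilde O(1/(n\epsilon))$, by no more. The learner uses Gaussian process sample paths and takes exponential time. Its output lies outside the reproducing kernel Hilbert space, and we prove that this is necessary under pure DP.

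## 1 Introduction

Differential privacy (Dwork et al., 2006) limits the influence of one record on a published model. For kernel methods, its worst-case cost is understood when the loss is convex. Worst-case rates, however, ignore the structure that makes kernel methods practical: the Gram matrix of real data is usually close to a matrix of low rank.

Lee, Ahn, and Park (2024) proposed to exploit this structure in DP empirical risk minimization (ERM). They sought a method for general kernels and general objectives that needs no test data. Their algorithm selects Nyström landmarks by DP $K$-means and fits a DP linear model on the resulting features. Its risk bound contains the approximation error of the private landmarks, and that error is not compared with the best one the data allow. This leaves a basic question. Given the Gram matrix of a dataset, what excess risk does privacy force, and can a learner attain it without knowing the matrix?

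We answer this question for Lipschitz losses, up to logarithmic factors. The answer is a Nyström error in which one landmark is allowed per $1/\epsilon$ records, maximized over subsets of the data. The learner that attains it never computes landmarks. It selects a sequence of random functions, and lets each one correct the current predictor by a clipped amount.

### 1.1 Related Works

**DP kernel ERM.** Chaudhuri et al. (2011) use random Fourier features, Hall et al. (2013) add Gaussian process noise, and Jain and Thakurta (2013) use test data. For convex Lipschitz linear models, Arora et al. (2022) establish the worst-case privacy cost $\min\{\sqrt{\mathrm{rank}}/(n\epsilon),(n\epsilon)^{-1/2}\}$. Lee, Park, and Ahn (2025) use Gaussian processes as random projections, and obtain minimax rates for squared and smooth convex losses under eigenvalue decay. Without convexity, one can project to $m$ dimensions and apply the exponential mechanism, in the manner of Bassily et al. (2022). The error $m^{-1/2}+m/(n\epsilon)$ then gives the rate $(n\epsilon)^{-1/3}$. We know of no better dimension-free bound for general Lipschitz losses.

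**Adaptation to the data.** Kairouz et al. (2021) and Asi et al. (2021) exploit the geometry of the gradients when it is known or estimated from public data. Li et al. (2022) analyze noisy gradient descent for convex losses without that knowledge. If the gradients lie within $m^{-\alpha}$ of an $m$-dimensional subspace for every $m$, with $\alpha>1/2$, they obtain the rate $(n\epsilon)^{-2\alpha/(1+2\alpha)}$. For kernel ERM, our bound in this regime is $\widetilde O(1/(n\epsilon))$. Chen et al. (2025) study distribution-dependent rates for private linear regression.

**Techniques.** Hereditary spectral quantities appear in private query release (Nikolov et al., 2013), and benchmarks over subsets of a dataset appear in Dick et al. (2023). Selecting from a random list of hypotheses is due to Beimel et al. (2013). Chaining has been used for private query release (Błasiok et al., 2019) and in online learning algorithms (Gaillard and Gerchinovitz, 2015). We also use Gaussian small-ball arguments (van der Vaart and van Zanten, 2008), ridge leverage scores (Alaoui and Mahoney, 2015), the exchange argument for optimal design (Madan et al., 2019), and packing lower bounds (Hardt and Talwar, 2010).

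### 1.2 Main Contributions

**A learner that adapts to the Gram matrix.** Theorem 2 gives excess empirical risk $\widetilde O(\sqrt{N_\epsilon(\mathbf K)/\epsilon}/n)$ under pure DP, for every Lipschitz loss. In particular, non-convex losses admit the rate $\widetilde O((n\epsilon)^{-1/2})$, for both empirical and population risk.

**Matching lower bounds.** For the absolute loss, Theorem 3 matches the upper bound in a neighborhood of each Gram matrix under pure DP. Theorem 4 identifies the minimax rate of each kernel under both pure and approximate DP. These lower bounds allow arbitrary predictors.

**Public inputs and the form of the predictor.** Theorem 5 bounds the gain from publishing the inputs and shows that the bound is attained. Theorem 6 shows that, under pure DP, outputs in the reproducing kernel Hilbert space (RKHS) can lose a polynomial factor.

Table 1: Guarantees for DP ERM without public data.

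| Work | Losses | Bound depends on | Lower bound | Efficient |
|---|---|---|---|---|
| Arora et al. (2022) | convex | rank | worst case | ✓ |
| Li et al. (2022) | convex | decay of widths | none | ✓ |
| Lee, Ahn, and Park (2024) | those of the linear solver | error of private landmarks | none | if the solver is |
| This work | Lipschitz | $N_\epsilon(\mathbf K)$ | near every $\mathbf K$ | ✗ |

## 2 Preliminaries

Throughout, $1/n\le\epsilon\le1/4$. The letters $c,C$ denote positive absolute constants, and $\widetilde O$ hides powers of $\log n$. We write $[t]_\tau$ for the projection of $t$ onto $[-\tau,\tau]$.

### 2.1 Differential Privacy

A dataset has $n$ records. Each is a pair $(x,y)$ or a null record, which has zero loss and zero feature vector. Two datasets are neighbors if they differ in one record.

**Definition 2.1.** A learner $M$ is $(\epsilon,\delta)$-DP if $\mathbb P(M(D)\in E)\le e^\epsilon\,\mathbb P(M(D')\in E)+\delta$ for all neighbors $D,D'$ and all events $E$. It is $\epsilon$-DP if $\delta=0$. It is *label* DP if the inequality is required only when $D,D'$ differ in one label.

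**Proposition 1** (Exponential mechanism, McSherry and Talwar (2007)). *Suppose each of $B$ candidates has a score that changes by at most $\Delta$ between neighbors. Selecting a candidate with probability proportional to $\exp(-\epsilon\cdot\mathrm{score}/(2\Delta))$ is $\epsilon$-DP. Its expected score exceeds the minimum by at most $2\Delta\log(B)/\epsilon$.*

**Proposition 2** (Composition and group privacy, see Dwork and Roth (2014)). *Privacy parameters add under adaptive composition. For datasets differing in $s$ records, Definition 2.1 holds with $(\epsilon,\delta)$ replaced by $(s\epsilon,se^{s\epsilon}\delta)$.*

### 2.2 Kernel, RKHS, and Random Features

Let $k$ be a measurable kernel on $\mathcal X$ with $k(x,x)\le1$, separable RKHS $\mathcal H_k$, and feature map $\phi$. The Gram matrix of a dataset is $\mathbf K$, and $\mathbf K_S$ is its principal submatrix on $S$.

Our random features are sample paths of the centered Gaussian process $\mathcal{GP}(0,k)$. When $\mathcal H_k$ is finite-dimensional, these are the functions $\langle G,\phi(\cdot)\rangle$ with $G$ standard normal. Any kernel has this representation on a finite set of inputs.

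#### 2.2.1 Nyström Methods

A Nyström approximation $\hat{\mathbf K}$ is the Gram matrix of the features after projection onto the span of some landmarks. Its trace error $\operatorname{tr}(\mathbf K-\hat{\mathbf K})$ is the sum of the squared distances to that span. With $m$ arbitrary landmarks in $\mathcal H_k$, the smallest trace error on $S$ is

$$T_m(\mathbf K_S)=\sum_{j>m}\lambda_j(\mathbf K_S),$$

where the eigenvalues are in decreasing order.

**Definition 2.2** (Hereditary Nyström error).

$$N_\epsilon(\mathbf K)=\frac1\epsilon+\max_{S\subseteq[n]}T_{\lfloor\epsilon|S|\rfloor}(\mathbf K_S),\qquad \rho_\epsilon(\mathbf K)=\frac1n\sqrt{\frac{N_\epsilon(\mathbf K)}{\epsilon}}.$$

Since $T_m(\mathbf K_S)\le|S|$, we have $1/(n\epsilon)\le\rho_\epsilon(\mathbf K)\le\sqrt{2/(n\epsilon)}$.

### 2.3 Problem Formulation

**DP kernel ERM.** The loss $l(t,y)$ is 1-Lipschitz in $t$ and otherwise arbitrary. The excess empirical risk of a function $p:\mathcal X\to\mathbb R$ is

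$$\mathcal E(p;D)=\frac1n\sum_i l(p(x_i),y_i)-\min_{\|f\|_{\mathcal H_k}\le1}\frac1n\sum_i l(f(x_i),y_i).$$

Other radii and Lipschitz constants follow by rescaling. All lower bounds use the absolute loss $|t-y|$.

**Local minimax risk.** Fix a positive semidefinite $\mathbf K\in\mathbb R^{n\times n}$ with diagonal at most 1. Let $\mathcal U(\mathbf K)$ consist of the datasets, for the linear kernel on any $\mathbb R^d$, with the following property. For some $v\in[-1,1]^n$, all non-null records $i,j$ satisfy

$$|\langle x_i,x_j\rangle-\mathbf K_{ij}-v_iv_j|\le n^{-2}.$$

The labels are arbitrary. Thus we may drop records, append one bounded feature, and embed the result in any way. For the absolute loss, define

$$R_{\mathrm{loc}}(\mathbf K)=\inf_{M}\ \sup_{D\in\mathcal U(\mathbf K)}\mathbb E\,\mathcal E(M(D);D).$$

The infimum is over $\epsilon$-DP learners, which may depend on $\mathbf K$ and $d$.

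**Risk with public inputs.** Fix inputs $X=(x_1,\dots,x_n)$. Let $R_{\mathrm{pub}}(X)$ be the minimax excess risk for the absolute loss over all labeled subsets of $X$, padded with null records. Here the learner knows $X$ and the subset, and need only be $\epsilon$-label DP.

## 3 Proposed Methods

All proofs are in Appendix 6.2.

### 3.1 DP Kernel ERM by Clipped Refinement

Approximating a function more accurately requires choosing from a longer list, which makes private selection more expensive. Algorithm 1 offsets this cost. Each stage may move the predictor only half as far as the previous one, so its sensitivity halves while the logarithm of its list size at most doubles. A partial choice is scored by its best completion, which removes the need for convexity.

---

**Algorithm 1** DP kernel ERM by clipped refinement

**Input**: dataset $D$, kernel $k$, loss $l$, privacy parameter $\epsilon$.
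**Output**: a predictor $\widetilde f:\mathcal X\to[-1,1]$.

1. Set $L=\log n$, $J=\lceil\log_2(n\epsilon)\rceil$, $\epsilon'=\epsilon/(J+2)$, and $A=\{1,2,4,\dots\}\cap[1,16n]$.
2. For $a\in A$ and $0\le j\le J$, set $\tau_{a,j}=a2^{-j}$ and $\kappa_{a,j}=\min\{2^j,\lceil4L/\tau_{a,j}^2\rceil\}$. Draw a list $\mathcal G_{a,j}$ of $n^{10\kappa_{a,j}}$ independent functions $[h/\sqrt{\kappa_{a,j}}]_1$, with $h\sim\mathcal{GP}(0,k)$.
3. A path $(a,g_0,\dots,g_J)$ with $g_j\in\mathcal G_{a,j}$ defines
$$p_{-1}=0,\qquad p_j=p_{j-1}+[g_j-p_{j-1}]_{\tau_{a,j}}.$$
The score of a partial path is the minimum of $\sum_i l(p_J(x_i),y_i)$ over its completions.
4. Select $a$ with probability proportional to $\exp(-\epsilon'(\mathrm{score}(a)+\mathrm{pen}(a))/4)$, where $\mathrm{pen}(a)=80(J+1)aL/\epsilon'$.
5. For $j=0,\dots,J$, select $g_j$ with probability proportional to $\exp(-\epsilon'\,\mathrm{score}(a,g_0,\dots,g_j)/(8\tau_{a,j}))$.
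6. **return** $\widetilde f=p_J$.

---

**Theorem 1.** *Algorithm 1 is $\epsilon$-DP.*

**Theorem 2.** *For every dataset $D$ with Gram matrix $\mathbf K$ and every 1-Lipschitz loss,*

$$\mathbb E\,\mathcal E(\widetilde f;D)\le C\log^{7/2}(n)\,\rho_\epsilon(\mathbf K).$$

*If the records are i.i.d. and $\mathbb E|l(0,y)|<\infty$, the expected excess population risk is at most*

$$C\log^{7/2}(n)\,\mathbb E\rho_\epsilon(\mathbf K)+\frac{C\log^3n}{\sqrt n}=\widetilde O\big((n\epsilon)^{-1/2}\big).$$

The output consists of one number and $J+1$ sample paths. It can be evaluated at new inputs without the training data. The second statement shows that the small empirical risk is not an effect of overfitting.

### 3.2 Optimality at Every Gram Matrix

**Theorem 3.** *For every positive semidefinite $\mathbf K$ with diagonal at most 1,*

$$\frac{c}{\sqrt{\log n}}\,\rho_\epsilon(\mathbf K)\le R_{\mathrm{loc}}(\mathbf K)\le C\log^{7/2}(n)\,\rho_\epsilon(\mathbf K).$$

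*A fixed rescaling of Algorithm 1 attains the upper bound for all $\mathbf K$ simultaneously.*

The lower bound hides a weak feature in the spectral tail of $\mathbf K$. A learner that knows the Gram matrix, but not the embedding, cannot privately separate the feature from the tail.

*Remarks.* The appended feature cannot be omitted from the benchmark. If the Gram matrix is exactly the identity, the zero predictor has excess risk at most $n^{-1/2}$, whereas $\rho_\epsilon(\mathbf I)\asymp(n\epsilon)^{-1/2}$.

### 3.3 Optimality for Every Kernel

For a nonempty $\mathcal X_0\subseteq\mathcal X$, define the best uniform Nyström error with $m$ landmarks, and a weighted maximum of these errors:

$$P_m=\inf_{z_1,\dots,z_m\in\mathcal X_0}\ \sup_{x\in\mathcal X_0}\operatorname{dist}\big(\phi(x),\operatorname{span}\{\phi(z_j)\}_{j\le m}\big),\qquad W=\max_{0\le m\le n\epsilon}\sqrt{m+1}\,P_m.$$

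**Theorem 4.** *On datasets with inputs in $\mathcal X_0$, Algorithm 1 has expected excess empirical risk at most $C\log^{7/2}(n)(1+W)/(n\epsilon)$. For the absolute loss and $\delta\le\epsilon/10$, every $(\epsilon,\delta)$-label DP learner has expected excess empirical risk at least $cW/(n\epsilon)$ on some such dataset.*

If $k(x,x)=1$ somewhere on $\mathcal X_0$, then $W\ge1$ and the bounds match up to logarithms. The minimax rate is then the same for pure, approximate, and label DP. Algorithm 1 attains it without knowing $\mathcal X_0$.

### 3.4 The Value of Public Inputs

On an individual dataset, public inputs can help, but only by a limited amount.

**Theorem 5.** *(a) For all inputs $X$ with Gram matrix $\mathbf K$,*

$$\rho_\epsilon(\mathbf K)\le C\sqrt{\frac{\log n}{\epsilon}}\,R_{\mathrm{pub}}(X)+\frac{2}{n\epsilon}.$$

*(b) If $\epsilon\ge\log(n)/\sqrt n$, the inputs $X$ of every dataset in $\mathcal U(\mathbf I)$ satisfy $R_{\mathrm{pub}}(X)\le C/\sqrt n$, while $R_{\mathrm{loc}}(\mathbf I)\ge c/\sqrt{n\epsilon\log n}$.*

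For constant $\epsilon$, Algorithm 1 therefore competes with the best learner that knows the inputs exactly, up to logarithms and an additive $\widetilde O(1/n)$.

The Gram matrices in part (b) are within $O(1)$ of rank one in operator norm. So a small operator-norm error does not make privacy cheap when the inputs must be protected.

### 3.5 Predictors in the RKHS

Standard DP kernel learners return a function that is linear in $\phi(x)$. The clipping in Algorithm 1 departs from this form, and some departure is necessary.

**Theorem 6.** *Let $n\epsilon\ge8$. Consider the absolute loss and the linear kernel on the unit ball of $\mathbb R^d$, with $d$ sufficiently large. Every $\epsilon$-DP learner with output in $\mathcal H_k$, of any norm, has expected excess empirical risk at least $c(n\epsilon)^{-2/3}$ on some dataset with $N_\epsilon(\mathbf K)\le2/\epsilon$.*

On the same dataset, Algorithm 1 has excess risk $\widetilde O(1/(n\epsilon))$.

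## 4 Examples

**Non-private landmarks.** Choose any $m$ landmarks, with unrestricted access to the data. Subsets smaller than $m/\epsilon$ have trace at most $m/\epsilon$, and larger subsets may use these landmarks. Hence

$$\rho_\epsilon(\mathbf K)\le\frac{\sqrt{m+1}}{n\epsilon}+\frac1n\sqrt{\frac{\operatorname{tr}(\mathbf K-\hat{\mathbf K})}{\epsilon}}.$$

Algorithm 1 achieves this bound, up to logarithms, for the best $m$ and the best landmarks. If $k$ is $c'$-Lipschitz in each argument, then $\operatorname{tr}(\mathbf K-\hat{\mathbf K})\le2c'\sum_i\min_j\|x_i-z_j\|$. The learner thus benefits from the best non-private clustering.

**Polynomial decay.** If $P_m\asymp(m+1)^{-\alpha}$, Theorem 4 gives the minimax rate $(n\epsilon)^{-\min\{1,\,1/2+\alpha\}}$ up to logarithms. A Sobolev kernel of order $s>d/2$ on $[0,1]^d$ has $\alpha=s/d-1/2$ (Novak and Triebel, 2006), so its rate is $(n\epsilon)^{-\min\{1,\,s/d\}}$. The Kronecker delta kernel on an infinite domain has $\alpha=0$ and rate $(n\epsilon)^{-1/2}$.

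## 5 Discussion, Limitations, and Future Work

The hereditary Nyström error determines the local cost of pure DP for Lipschitz kernel learning, up to a factor of order $\log^4n$.

The result is statistical. Algorithm 1 searches exponentially long lists and assumes access to Gaussian process sample paths, so it does not replace the scalable method of Lee, Ahn, and Park (2024). We do not know whether its risk can be attained in polynomial time for convex losses.

The lower bounds concern empirical risk under the absolute loss. Particular smooth losses may allow faster rates. Theorems 3, 5, and 6 are proved for pure DP only, while Theorem 4 also covers approximate DP.

## 6 Appendix

### 6.1 Auxiliary results

Write $\phi_i=\phi(x_i)$ and work in the span of these vectors. For $S\subseteq[n]$ and $\lambda>0$, put

$$\Sigma_S=\sum_{i\in S}\phi_i\phi_i^T,\qquad q_i(S,\lambda)=\phi_i^T(\lambda I+\Sigma_S)^{-1}\phi_i,\qquad d(S,\lambda)=\sum_{i\in S}q_i(S,\lambda).$$

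If $\mu_j$ are the eigenvalues of $\mathbf K_S$, then $d(S,\lambda)=\sum_j\mu_j/(\mu_j+\lambda)$. Each $q_i$ can only increase when $S$ shrinks.

**Lemma 1** (A common subspace). *Let $N=N_\epsilon(\mathbf K)$ and let $m\ge1$ be an integer. There are a subspace $V$ of dimension at most $4m$ and a set $S$ of size at most $2m/\epsilon$ such that $\sigma_i=\operatorname{dist}(\phi_i,V)$ satisfies*

$$\sum_{i\in S}\sigma_i^2\le4N,\qquad \sigma_i^2\le8\epsilon N/m\quad\text{for } i\notin S.$$

*Proof.* Let $s=\lceil m/\epsilon\rceil$, so that $\lfloor\epsilon s\rfloor=m$. If $n\le s$, take $S=[n]$ and let $V$ be spanned by the top $m$ eigenvectors of $\Sigma_S$.

Otherwise put $\lambda=N/m$, and choose $S$ of size $s$ to maximize $\det(\lambda I+\Sigma_S)$. Abbreviate $q_i=q_i(S,\lambda)$. We have

$$d(S,\lambda)\le m+T_m(\mathbf K_S)/\lambda\le2m,$$

so some $i\in S$ has $q_i\le2\epsilon\le1/2$. Exchanging $i$ for any $j\notin S$ multiplies the determinant by at least $(1-q_i)(1+q_j)$. Maximality gives $q_j\le q_i/(1-q_i)\le4\epsilon$.

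Let $V$ be spanned by the eigenvectors of $\Sigma_S$ with eigenvalue at least $\lambda$. Each contributes at least $1/2$ to $d(S,\lambda)$, so $\dim V\le4m$. On $V^\perp$ we have $(\lambda I+\Sigma_S)^{-1}\succeq I/(2\lambda)$. Hence $\sigma_j^2\le2\lambda q_j$ for every $j$, which gives both bounds. □

**Lemma 2** (Regularity). *For $0<\eta\le\epsilon\le1/4$, we have $N_\eta(\mathbf K)\le69(\epsilon/\eta)N_\epsilon(\mathbf K)$.*

*Proof.* Fix a set $U$ and let $m=\lfloor\eta|U|/4\rfloor$. If $m=0$, the trace of $\mathbf K_U$ is below $4/\eta\le4(\epsilon/\eta)N_\epsilon$. Otherwise $4m\le\lfloor\eta|U|\rfloor$ and $m\ge\eta|U|/8$. Lemma 1 then gives

$$T_{\lfloor\eta|U|\rfloor}(\mathbf K_U)\le4N_\epsilon+64(\epsilon/\eta)N_\epsilon.$$

Finally add $1/\eta\le(\epsilon/\eta)N_\epsilon$. □

**Lemma 3** (A hard subset). *Let $0<\eta\le1/4$, $H=\sum_{u\le n}1/u$, and $N_\eta(\mathbf K)>2/\eta$. There are a nonempty set $S$ and $\lambda>0$ such that $\mathbf R=\lambda\mathbf K_S(\mathbf K_S+\lambda I)^{-1}$ satisfies*

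$$0\preceq\mathbf R\preceq\mathbf K_S,\qquad \mathbf R\preceq\lambda I,\qquad \min_i\mathbf R_{ii}\ge\frac{\lambda\eta}4,\qquad \lambda|S|\ge\frac{N_\eta(\mathbf K)}{4\eta H}.$$

*In particular, $\lambda\le4/\eta$.*

*Proof.* Let $S_0$, of size $s_0$, attain the maximum in Definition 2.2. Put $m=\lfloor\eta s_0\rfloor$ and $T=T_m(\mathbf K_{S_0})$. Then $T\ge N_\eta/2>1/\eta$. Since $T\le s_0$, we get $m\ge1$ and $m+1\le2\eta s_0$.

Set $\lambda_0=T/(m+1)$. If the $(m+1)$st eigenvalue of $\mathbf K_{S_0}$ is at least $\lambda_0$, the top $m+1$ eigenvalues each contribute at least $1/2$ to $d(S_0,\lambda_0)$. Otherwise the tail contributes at least $T/(2\lambda_0)$. In both cases,

$$d(S_0,\lambda_0)\ge(m+1)/2>\eta s_0/2.\tag{1}$$

Put $\Lambda=\lambda_0s_0/H\ge N_\eta/(4\eta H)$. Suppose every nonempty $S\subseteq S_0$ contains an index $i$ with $q_i(S,\Lambda/|S|)<\eta/4$. For that index,

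$$d(S,\lambda_0)-d(S\setminus\{i\},\lambda_0)\le q_i(S,\lambda_0)\le\Big(1+\frac{\Lambda}{\lambda_0|S|}\Big)\frac\eta4.$$

Removing such indices one at a time gives $d(S_0,\lambda_0)\le(s_0+\Lambda H/\lambda_0)\eta/4=\eta s_0/2$, which contradicts (1).

So some $S$ has $q_i(S,\lambda)\ge\eta/4$ for all $i\in S$, with $\lambda=\Lambda/|S|$. The claims follow from $\mathbf R_{ii}=\lambda q_i(S,\lambda)$ and $\mathbf R_{ii}\le\mathbf K_{ii}\le1$. □

**Lemma 4** (Random approximation). *Let $\|f\|_{\mathcal H_k}\le1$, let $\kappa\ge1$ be an integer, and let $V$ have dimension at most $4\kappa$. Put $\sigma_i=\operatorname{dist}(\phi_i,V)$. With probability at least $n^{-9\kappa}$ over $h\sim\mathcal{GP}(0,k)$,*

$$\big|h(x_i)/\sqrt\kappa-f(x_i)\big|\le1/n+2\sigma_i\sqrt{L/\kappa}\quad\text{for all } i.$$

*If $V=\{0\}$, the term $1/n$ may be omitted.*

*Proof.* Write $h(x_i)=\langle G,\phi_i\rangle$ and $f(x_i)=\langle w,\phi_i\rangle$, with $\|w\|\le1$. Let $\Pi$ project onto $V$, and consider the symmetric set

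$$B=\big\{\xi:\ \|\Pi\xi\|\le\sqrt\kappa/n,\ \ |\langle\xi,(I-\Pi)\phi_i\rangle|\le2\sigma_i\sqrt L\ \text{ for all } i\big\}.$$

For $G$, the two conditions are independent. The first holds if every coordinate in $V$ has absolute value at most $1/(2n)$, so it has probability at least $(3n)^{-4\kappa}$. The second has probability at least $1-1/n$ by a union bound.

Changing variables and using the symmetry of $B$ gives

$$\mathbb P(G-\sqrt\kappa\,w\in B)\ge e^{-\kappa/2}\,\mathbb P(G\in B)\ge n^{-9\kappa},$$

since $n\ge4$. This event implies the claim. □

**Proposition 3** (Chen, Dafnis, and Paouris (2015), Theorem 1). *Let $Z_1,\dots,Z_s$ be jointly Gaussian centered vectors with covariance blocks $\mathbf C_{ij}$. Suppose $p\ge1$ and $\mathbf C\preceq p\operatorname{diag}(\mathbf C_{11},\dots,\mathbf C_{ss})$. Then, for nonnegative measurable functions $F_i$,*

$$\mathbb E\prod_iF_i(Z_i)\le\prod_i\big(\mathbb EF_i(Z_i)^p\big)^{1/p}.$$

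We use group privacy in the following form. Suppose a random dataset $D$ always differs from a fixed $D_0$ in at most $s$ records, and $E_D$ is a set of predictors. For an $\epsilon$-DP learner,

$$\mathbb P(M(D)\in E_D)\le e^{\epsilon s}\sup_f\mathbb P_D(f\in E_D).\tag{2}$$

This holds because $M(D_0)$ is independent of $D$. It also holds for label DP if only labels differ.

### 6.2 Proofs of theorems

#### 6.2.1 Proof of Theorem 1

Condition on the lists, which do not depend on the data. Each $p_j(x)$ lies between $p_{j-1}(x)$ and $g_j(x)$, so all predictors take values in $[-1,1]$.

Subtracting the same number from all scores does not change a selection. In line 4, subtract $\sum_il(0,y_i)$. Each record then contributes at most 1 in absolute value to each complete path. The resulting scores have sensitivity 2.

At stage $j$ of line 5, subtract $\sum_il(p_{j-1}(x_i),y_i)$. Every completion satisfies

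$$|p_J-p_{j-1}|\le\sum_{u\ge j}\tau_{a,u}\le2\tau_{a,j},$$

so the resulting scores have sensitivity $4\tau_{a,j}$. Each of the $J+2$ selections is therefore $\epsilon'$-DP, and Proposition 2 completes the proof. □

#### 6.2.2 Proof of Theorem 2

Let $f$ be an empirical minimizer in the unit ball, with total loss $\mathrm{opt}$. Put $N=N_\epsilon(\mathbf K)$, and let $a$ be the least power of two with $a\ge\sqrt{32\epsilon NL}$. Since $1\le\epsilon N\le2n$, we have $a\in A$. Abbreviate $\tau_j=\tau_{a,j}$.

**Step 1: each list contains a good function.** We claim that, with probability at least $1-e^{-n}$, some $g_j\in\mathcal G_{a,j}$ satisfies

$$\sum_i\delta_{ij}\le2a/\epsilon,\qquad\text{where } \delta_{ij}=\big(|g_j(x_i)-f(x_i)|-\tau_j\big)_+.\tag{3}$$

Write $\kappa=\kappa_{a,j}$. A list of $n^{10\kappa}$ draws misses the event of Lemma 4 with probability at most $e^{-n}$. Clipping to $[-1,1]$ cannot increase the error, because $|f|\le1$. It remains to choose $V$.

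If $\kappa<2^j$, then $\kappa\ge4L/\tau_j^2$. Taking $V=\{0\}$ makes every $\delta_{ij}$ zero.

If $\kappa=2^j$, take $V$ and $S$ from Lemma 1 with $m=\kappa$. For $i\notin S$,

$$2\sigma_i\sqrt{L/\kappa}\le\sqrt{32\epsilon NL}/\kappa\le\tau_j.$$

On $S$, the Cauchy–Schwarz inequality gives

$$\sum_{i\in S}2\sigma_i\sqrt{L/\kappa}\le2\sqrt{L/\kappa}\,\sqrt{2\kappa/\epsilon}\,\sqrt{4N}\le a/\epsilon.$$

The terms $1/n$ add at most $1\le a/\epsilon$. This proves (3).

**Step 2: clipping does not accumulate large errors.** Follow the path of these good functions. Fix $i$, and put $e_j=|p_j(x_i)-f(x_i)|$. Then

$$e_j\le\max\{|g_j(x_i)-f(x_i)|,\ e_{j-1}-\tau_j\}.$$

This is clear if the step is not clipped. If it is clipped and $f(x_i)$ lies beyond $p_j(x_i)$ in the direction of the step, the error falls by $\tau_j$. In the remaining case, $p_j(x_i)$ lies between $f(x_i)$ and $g_j(x_i)$.

Since $\tau_{j-1}=2\tau_j$, we obtain $e_j-\tau_j\le\max\{\delta_{ij},e_{j-1}-\tau_{j-1}\}$. Initially $e_{-1}\le1\le\tau_{-1}:=2a$. Therefore $e_J\le\tau_J+\sum_j\delta_{ij}$. Sum over $i$, and use $n\tau_J\le a/\epsilon$, (3), and the Lipschitz property:

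$$\mathrm{score}(a)\le\mathrm{opt}+(2J+3)a/\epsilon.$$

If some list fails, we still have $\mathrm{score}(a)\le\mathrm{opt}+2n$. Failures add at most $2n(J+1)e^{-n}\le C$ in expectation.

**Step 3: selection loses little.** Suppose line 4 selects $\hat a$. The score of a partial path is the minimum score of its one-step extensions. By Proposition 1, stage $j$ increases the expected score by at most

$$8\tau_{\hat a,j}\cdot10\kappa_{\hat a,j}L/\epsilon'\le80\hat aL/\epsilon'.$$

Given $\hat a$, the expected total loss of the output is thus at most $\mathrm{score}(\hat a)+\mathrm{pen}(\hat a)$. Proposition 1, applied to line 4, bounds the expectation of this quantity by

$$\mathrm{score}(a)+\mathrm{pen}(a)+4\log|A|/\epsilon'.$$

Since $J\le CL$, the expected total excess loss is at most $CL^3a/\epsilon\le CL^{7/2}\sqrt{N/\epsilon}$. Dividing by $n$ proves the first statement.

**Step 4: generalization.** Condition on the lists. By symmetrization and contraction, the expected difference between population and empirical risk is at most twice the Rademacher complexity of the possible outputs.

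Each output is a sum of increments $p_j-p_{j-1}$. For any fixed $a\in A$ and $j$, these increments are bounded by $\min\{2,\tau_{a,j}\}$. The logarithm of their number is at most

$$10L\sum_{u\le j}\kappa_{a,u}\le CL^2\big(1+\tau_{a,j}^{-2}\big).$$

Massart's finite-class lemma bounds their Rademacher complexity, with the zero function included, by $CL/\sqrt n$. Summing over the $O(L^2)$ pairs $(a,j)$ gives $CL^3/\sqrt n$. The expected minimum empirical risk is at most the minimum population risk, so the second statement follows. □

#### 6.2.3 Proof of Theorem 3

**Upper bound.** Let $\mathbf K'$ be the Gram matrix of a dataset in $\mathcal U(\mathbf K)$. Its diagonal is at most 3. Let $U$ be a set of non-null records, and put $m=\lfloor\epsilon|U|\rfloor$.

If $m=0$, then $\operatorname{tr}\mathbf K'_U\le3/\epsilon$. Otherwise, the rounding error has trace norm at most $n^{3/2}n^{-2}\le1$, and eigenvalue interlacing for the rank-one term gives

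$$T_m(\mathbf K'_U)\le1+T_{m-1}(\mathbf K_U)\le1+T_{\lfloor\epsilon|U|/2\rfloor}(\mathbf K_U).$$

By Lemma 2, $N_\epsilon(\mathbf K')\le CN_\epsilon(\mathbf K)$. Now apply Theorem 2 to the kernel $\langle\cdot,\cdot\rangle/3$ with radius $\sqrt3$, treating inputs of squared norm above 3 as null.

**A baseline lower bound.** Keep $b=\lfloor1/\epsilon\rfloor$ records and append the feature $v_i=1$. Label them all $+1$ or all $-1$. Both datasets are fitted exactly by a unit vector. By group privacy, the two probabilities of predicting the wrong sign at a given input sum to at least $1/e$. Hence

$$R_{\mathrm{loc}}(\mathbf K)\ge c/(n\epsilon).\tag{4}$$

**The case $\epsilon>1/1024$.** For any fixed inputs $X$ with Gram matrix $\mathbf K$, we have $R_{\mathrm{loc}}(\mathbf K)\ge R_{\mathrm{pub}}(X)$. The claim follows from (4) and Theorem 5(a), whose proof below is independent of this one.

**The case $\epsilon\le1/1024$.** Put $\eta=256\epsilon$. By Lemma 2, $N_\eta\ge cN_\epsilon$. If $N_\eta\le2/\eta$, then (4) suffices. Otherwise take $S,\lambda,\mathbf R$ from Lemma 3, and let $s=|S|$. It suffices to prove $R_{\mathrm{loc}}(\mathbf K)\ge c\sqrt{\lambda s}/n$.

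We have $\lambda\le4/\eta\le1/\epsilon$. If $s<1/\epsilon$, then (4) again suffices. So assume $s\ge1/\epsilon$, and put $\tau=\sqrt{\lambda/s}\le1$.

Draw independent uniform signs $\zeta_i$ for $i\in S$, and set $v_i=\tau\zeta_i$. Let $\Gamma$ have $d$ rows and independent $N(0,1/d)$ entries. The dataset has records $(X_i,v_i)$ for $i\in S$, where $X_i=\Gamma(\phi_i,v_i)$. All other records are null.

Given $\zeta$, we can write $X_i=Y_i+Z_i$ in distribution, with independent Gaussian families satisfying

$$\operatorname{Cov}(Y_i,Y_j)=(\mathbf K_S-\mathbf R)_{ij}\,I/d,\qquad \operatorname{Cov}(Z_i,Z_j)=(\mathbf R+vv^T)_{ij}\,I/d.$$

Neither the law of $Y$ nor the marginal law of any $Z_i$ depends on $\zeta$. With $p=8/\eta$, Lemma 3 gives

$$\mathbf R+vv^T\preceq2\lambda I\preceq p\operatorname{diag}(\mathbf R+vv^T).$$

Fix any measurable predictor $f$, and put $g=[f/\tau]_1$. Let $m_i=\mathbb E[g(Y_i+Z_i)\mid Y]$, which does not depend on $\zeta$. For $\beta>0$, Proposition 3 and Hoeffding's lemma give

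$$\mathbb E\Big[\exp\Big(\beta\sum_i\zeta_i\big(g(X_i)-m_i\big)\Big)\,\Big|\,Y,\zeta\Big]\le e^{sp\beta^2/2}.$$

Also $\mathbb E_\zeta\exp(\beta\sum_i\zeta_im_i)\le e^{s\beta^2/2}$. Taking $\beta=1/(4p)$ in Markov's inequality yields

$$\mathbb P\Big(\sum_i\zeta_ig(X_i)\ge s/2\Big)\le e^{-\beta s/2+sp\beta^2}=e^{-s/(16p)}=e^{-2\epsilon s}.$$

Apply (2) with the all-null dataset. For the output of any $\epsilon$-DP learner, this event has probability at most $e^{-\epsilon s}\le1/e$. Outside the event, the total loss exceeds $\tau s/2$, because $|f(X_i)-v_i|\ge\tau(1-\zeta_ig(X_i))$.

As $d\to\infty$, we have $\Gamma^T\Gamma\to I$ in probability. So with probability tending to one, the dataset belongs to $\mathcal U(\mathbf K)$, and the normalized last column of $\Gamma$ has total loss at most $\tau s/8$. Call this event $F$. For large $d$, with probability at least $1/2$, both $F$ occurs and the learner's loss exceeds $\tau s/2$. Since losses are nonnegative,

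$$\mathbb E[\,n\,\mathcal E\cdot\mathbf 1_F]\ge\tau s/4-\tau s/8=\sqrt{\lambda s}/8.$$

Some dataset in $\mathcal U(\mathbf K)$ therefore has expected excess risk at least $\sqrt{\lambda s}/(8n)$. □

#### 6.2.4 Proof of Theorem 4

For $m=\lfloor\epsilon|S|\rfloor$, we have $T_m(\mathbf K_S)\le|S|P_m^2\le(m+1)P_m^2/\epsilon$. Hence $N_\epsilon\le(1+W^2)/\epsilon$, and Theorem 2 gives the upper bound.

For the lower bound, fix $m\le n\epsilon$ with $P_m>0$. Choose $z_0,\dots,z_m\in\mathcal X_0$ whose Gram matrix $\mathbf G$ has at least half the supremum of the possible determinants. This supremum is positive because $P_m>0$. Each $\phi(z_i)$ has squared distance at least $P_m^2/2$ from the span of the others, since otherwise replacing it would more than double the determinant. Thus $\operatorname{tr}\mathbf G^{-1}\le2(m+1)/P_m^2$.

Put $\gamma=P_m/\sqrt{8(m+1)}$ and $b=\lfloor1/(2\epsilon)\rfloor$. Draw uniform signs $\zeta_i$, and use $b$ copies of each record $(z_i,\gamma\zeta_i)$. This takes at most $n$ records, and the rest are null. Let $B=(m+1)b\gamma$.

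The minimum-norm interpolant $w$ satisfies $\mathbb E\|w\|^2=\gamma^2\operatorname{tr}\mathbf G^{-1}\le1/4$. After projection onto the unit ball, its total loss is

$$B(1-1/\|w\|)_+\le B\|w\|^2/4.$$

The expected optimum is therefore at most $B/16$.

Flipping $\zeta_i$ changes $b$ labels. Group privacy applies with parameters at most $(1/2,1/10)$. So the two probabilities of a sign error at $z_i$ sum to at least $0.9e^{-1/2}>1/2$. The learner's expected total loss is at least $B/4$, and its expected excess risk is at least

$$\frac{3B}{16n}\ge\frac{c\sqrt{m+1}\,P_m}{n\epsilon}.$$

Maximizing over $m$ completes the proof. □

#### 6.2.5 Proof of Theorem 5

**(a)** If $N_\epsilon\le2/\epsilon$, there is nothing to prove. Otherwise apply Lemma 3 with $\eta=\epsilon$, and put $s=|S|$. Keep the inputs in $S$ and draw their labels as $y\sim N(0,\mathbf R/(4s))$.

The vector $y$ lies in the range of $\mathbf K_S$. Its minimum-norm interpolant has expected squared norm $\operatorname{tr}(\mathbf K_S^\dagger\mathbf R)/(4s)\le1/4$. With probability at least $3/4$, the labels are therefore fitted exactly in the unit ball.

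Each label has standard deviation at least $\sigma=\sqrt{\lambda\epsilon/(16s)}$. Put $p=\min\{4/\epsilon,s\}$. Then $\mathbf R\preceq p\operatorname{diag}(\mathbf R)$: the value $4/\epsilon$ works by Lemma 3, and $s$ works for every positive semidefinite matrix of size $s$.

For fixed predictions $f_i$ and $t=e^{-6}p\sigma$, Proposition 3 and the bound on the Gaussian density give

$$\mathbb E\exp\Big(-\sum_i|f_i-y_i|/t\Big)\le\Big(\frac{2t}{p\sigma\sqrt{2\pi}}\Big)^{s/p}\le e^{-6s/p}.$$

By Markov's inequality, the total loss is at most $ts/p=e^{-6}\sigma s$ with probability at most $e^{-5s/p}$.

Apply (2) with all labels in $D_0$ equal to zero. Since $\epsilon s\le4s/p$, a label DP learner achieves this loss with probability at most $e^{-s/p}\le1/e$. With probability at least $3/4-1/e$, the optimum is zero and the learner's loss is larger than $e^{-6}\sigma s$. Hence

$$R_{\mathrm{pub}}(X)\ge\frac{c\sqrt{\epsilon\lambda s}}n\ge\frac cn\sqrt{\frac{N_\epsilon(\mathbf K)}{\log n}},$$

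which proves (a).

**(b)** We have $N_\epsilon(\mathbf I)\ge3n/4$, so Theorem 3 gives the bound on $R_{\mathrm{loc}}(\mathbf I)$.

For a dataset in $\mathcal U(\mathbf I)$, the Gram matrix of the non-null records is at most $2I+vv^T$ in the semidefinite order. The value vector of any function in the unit ball can thus be written as $tv+e$, with $|t|\le1$ and $\|e\|_1\le\sqrt{2n}$.

The inputs are distinct and public, so the learner can find a valid $v$ and use the predictors $x_i\mapsto tv_i$. Apply the exponential mechanism to a grid of $t\in[-1,1]$ with spacing $1/n$. After centering at the zero predictor, the sensitivity is 2. The total excess loss is at most $\sqrt{2n}+1+C\log(n)/\epsilon\le C\sqrt n$. □

#### 6.2.6 Proof of Theorem 6

Put $s=\lceil(n\epsilon)^{1/3}/\epsilon\rceil$, $b=\lfloor n/2\rfloor$, and $\sigma=(n\epsilon)^{-1/2}$. Then $s+b\le n$. Draw $u,e_1,\dots,e_b$ independently and uniformly from the unit sphere. Use $s$ copies of $(u,1)$, the records $(\sigma e_i,0)$, and null records for the rest.

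Subsets smaller than $1/\epsilon$ have trace below $1/\epsilon$. For larger subsets, projecting out $u$ leaves trace at most $b\sigma^2\le1/\epsilon$. Thus $N_\epsilon\le2/\epsilon$ for every draw. The expected loss of the predictor $\langle u,\cdot\rangle$ tends to zero as $d\to\infty$.

Let the learner output $\langle w,\cdot\rangle$. Put $t=\|w\|/\sqrt d$ and $t_0=1/(4\sqrt{\epsilon s})$. We bound the probabilities of two events.

First, consider the event that $\langle w,u\rangle\ge1/2$ and $t\le t_0$. For fixed $w$, the spherical cap bound gives probability at most $e^{-1/(8t_0^2)}=e^{-2\epsilon s}$. Condition on the $e_i$, and apply (2) to the $s$ copies of $u$. For the learner, the probability is at most $e^{-\epsilon s}\le e^{-2}$.

Second, put $c_1=e^{-6}/8$, and consider the event that $w\ne0$ and $\sum_i|\langle w,e_i\rangle|\le c_1bt$. It requires at least half of the terms to be at most $2c_1t$. For fixed $w\neq0$, the variables $\langle w,e_i\rangle/t$ are independent with densities at most $1/\sqrt{2\pi}$. The event therefore has probability at most $2^b(2c_1)^{b/2}=e^{-3b}$. Applying (2) to all records gives probability at most $e^{\epsilon n-3b}\le e^{-2b}$ for the learner.

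With probability at least $1/2$, neither event occurs. Then either $\langle w,u\rangle<1/2$, or $t>t_0$ and $\sum_i|\langle w,e_i\rangle|>c_1bt_0$. The total loss is at least

$$\min\{s/2,\ c_1\sigma bt_0\}\ge c\,(n\epsilon)^{1/3}/\epsilon.$$

Dividing by $n$ and taking $d$ large proves the theorem. □
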